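# Linear complementarity problems with sparse solutions: a query threshold at handicap 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many products with $M$ and $M^T$ are needed to solve a linear complementarity problem LCP$(q,M)$ of order $n$ that has a solution with at most $s$ nonzero entries. The data and the solution are normalized, and only products are counted. For $P_*(\kappa)$-matrices the answer changes at $\kappa=1/4$. For every fixed $\kappa<1/4$, a randomized algorithm finds an $\varepsilon$-solution, not necessarily sparse, with $O(s\log^3(n/\varepsilon))$ products. It needs no restricted isometry or condition number assumption. For every fixed $\kappa>1/4$, every randomized algorithm needs $n^{\Omega(1)}$ products to reach a suitable inverse polynomial accuracy, even if $M$ is a P-matrix and $s=O(\log n)$. For $\kappa>1$ this lower bound holds with $s=9$.

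**Keywords** Linear complementarity problem · Sparse solution · Sufficient matrix · Handicap · Query complexity

**Mathematics Subject Classification** 90C33 · 90C60 · 68Q17

## 1 Introduction

For $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $x$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0.$$

It contains linear programs, convex quadratic programs and matrix games [6]. We call $x$ *$s$-sparse* if it has at most $s$ nonzero entries.

Chen and Xiang [4] brought compressed sensing [3] to this problem. For positive semi-definite, column adequate and column sufficient matrices, they proposed a method in two phases. The first finds an arbitrary solution. The second, under restricted isometry conditions, turns it into a sparsest one by linear programming. Sparsity plays no role in the first phase. For linear equations, however, the main point of compressed sensing is that sparsity reduces the number of measurements from $n$ to about $s\log n$. We ask for which matrices this is true of the LCP.

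An algorithm is given $q$. In one *query* it chooses $v\in R^n$ and receives $Mv$ and $M^Tv$ exactly. Queries may be adaptive and randomized, and other computation is free. We call a problem *$s$-normalized* if all entries of $M$ and $q$ lie in $[-1,1]$ and it has an $s$-sparse solution $x^*$ with $\|x^*\|_1\le1$. An *$\varepsilon$-solution* is a vector $x$ with

$$x\ge0,\qquad \|x\|_1\le1,\qquad Mx+q\ge-\varepsilon e,\qquad x^T(Mx+q)\le\varepsilon, \tag{1.1}$$

where $e$ is the all-ones vector.

Let $\kappa\ge0$ and $K=1+4\kappa$. Following [11], $M$ is a *$P_*(\kappa)$-matrix* if for every $x$ the products $\pi_j=x_j(Mx)_j$ satisfy

$$K\sum_j\pi_j^+-\sum_j\pi_j^-\ge0, \tag{1.2}$$

where $t^\pm=\max(\pm t,0)$. The least such $\kappa$ is the *handicap* of $M$. Handicap zero means positive semi-definite. Finite handicap means sufficient [13], and this includes all P-matrices.

We show that sparsity guarantees few queries below handicap $1/4$, and fails to do so above it.

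- For fixed $\kappa<1/4$, an $\varepsilon$-solution of any $s$-normalized $P_*(\kappa)$ problem can be found with $O(s\log^3(n/\varepsilon))$ randomized queries (Theorem 3.1).
- For fixed $\kappa>1/4$, at least $n^c$ queries are needed for some $s=O(\log n)$ and $\varepsilon=n^{-O(1)}$, where $c>0$ is absolute. For $\kappa>1$ one can take $s=9$ (Theorem 5.1).

The second statement is the main part of the paper. Its hard instances are P-matrices, so they are column adequate and column sufficient, and their solutions are unique. The first statement bounds information rather than time: the algorithm examines $(n/\varepsilon)^{O(s)}$ vectors, and its output need not be sparse. We do not settle the value $\kappa=1/4$.

Interior point methods, which use the whole matrix, have iteration bounds polynomial in $\kappa$ and show no such threshold [8,11]. A Newton method designed for sparse LCPs is given in [14]. Without sparsity, linear systems need nearly $n$ products at inverse polynomial accuracy [2] (see also [7]), and matrix games can be solved with $\tilde O(\varepsilon^{-2/3})$ products [10]. The closest earlier result is due to Maiti et al. [12]. They find all equilibria of an $n\times n$ zero-sum game from $\tilde O(ns^5)$ entries, when the equilibria together use at most $s$ rows and columns. Elimination from a finite list by small sketches appears in [1], where the list consists of matrices. We also use Indyk's $\ell_1$ sketch [9] and the block Krylov simulation idea of Chewi et al. [5].

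In Sect. 2, we give an elimination procedure for an arbitrary matrix. In Sect. 3, we prove the upper bound. In Sect. 4, we show that a random matrix of low rank conceals certain perturbations. In Sect. 5, we use two such matrices to prove the lower bound.

Inequalities, $|x|$ and $x^\pm$ are componentwise, $e_j$ is a coordinate vector, and $v(S)=\sum_{j\in S}v_j$. Unmarked norms are Euclidean or spectral.

## 2 Arbitrary matrix $M$

Let $F(x)=Mx+q'$ with $q'$ known. For a finite set $S\subset R^n_+$, put

$$y(S)=\sum_{x\in S}x,\quad g(S)=\sum_{x\in S}F(x),\quad \rho(S)=\sum_{x\in S}|F(x)|,\quad \nu(S)=\sum_{x\in S}F(x)^-.$$

Then $\rho=g+2\nu$, and $y,\rho,\nu$ can only decrease when $S$ shrinks. The next lemma removes most of the infeasibility from every row, at a cost independent of $|S|$.

**Lemma 2.1** *Let $\eta,\beta\in(0,1/2)$, and let $S$ contain a fixed but unknown point $x^\circ$ with $F(x^\circ)\ge0$. With $O(\eta^{-2}\log^2(n/(\eta\beta)))$ queries one can find $A\subseteq S$ such that, with probability at least $1-\beta$,*

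$$x^\circ\in A\qquad\text{and}\qquad \nu(A)\le\eta\,\rho(S).$$

*Proof* Put $\gamma=\eta/32$. Fix a vector $a$, and let $c$ have independent standard Cauchy entries. By [9], the median of $O(\gamma^{-2}\log(1/\beta'))$ independent samples of $|c^Ta|$ lies in $(1\pm\gamma)\|a\|_1$ with probability at least $1-\beta'$.

One query gives $\sum_{x\in A}c_xF(x)$, which is a sample for every $\rho_j(A)$. For $v\ge0$, one query also gives the affine function $\sum_jc_jv_jF_j(\cdot)$, which is a sample for every $v^T|F(x)|$.

Compute an estimate $\hat\rho$ of $\rho(S)$. Start with $A=S$ and $I=\{j:\hat\rho_j>0\}$, and repeat the following steps with fresh samples until $I$ is empty.

1. Estimate $\rho(A)$, and hence $\nu(A)=(\rho(A)-g(A))/2$. Remove $j$ from $I$ if the estimate of $\nu_j(A)$ is at most $\eta\hat\rho_j/2$.
2. Let $v_j=1/\hat\rho_j$ on $I$ and $v_j=0$ elsewhere. Remove $x$ from $A$ if the estimate of $v^T|F(x)|$ exceeds $(1+\gamma)v^TF(x)$.

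Suppose that all row estimates and all estimates for $x^\circ$ are accurate. Suppose also that in each round the inaccurately estimated points carry at most a fraction $\gamma$ of $v^T\rho(A)$. By Markov's inequality, this last condition fails in a round with probability at most $\beta'/\gamma$.

Then $x^\circ$ is never removed. The error in $\nu_j(A)$ is at most $\gamma\rho_j(S)/2$, so a removed row satisfies $\nu_j(A)\le\eta\rho_j(S)$ from then on.

An accurately estimated survivor of Step 2 has $v^TF(x)^-\le\gamma v^T|F(x)|$. After that step we therefore have

$$v^T\nu(A)\le2\gamma v^T\rho(S)\le4\gamma|I|.$$

A row that survives the next Step 1 has $v_j\nu_j(A)\ge\eta/4$. Hence $|I|$ is at least halved, and there are at most $\log_2n+2$ rounds. We stop after that many rounds in any case. Taking $\beta'$ to be a suitable constant power of $\eta\beta/n$ completes the proof. □

## 3 Matrix $M$ with handicap below 1/4

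**Theorem 3.1** *Let $0\le\kappa<1/4$, $\eta=(1-4\kappa)/12$ and $0<\varepsilon<1/2$. There is a randomized algorithm which, given $s,\kappa,\varepsilon$ and any $s$-normalized problem with a $P_*(\kappa)$-matrix, makes*

$$O\big(\eta^{-3}s\log^3(n/(\eta\varepsilon))\big)$$

*queries and returns an $\varepsilon$-solution with probability at least $9/10$.*

*Proof* Put $\delta=\eta\varepsilon/30$ and $F(x)=Mx+q+\delta e$. Let $S_0$ consist of the $s$-sparse vectors $x\ge0$ with $\|x\|_1\le1$ whose entries are multiples of $\delta/s$. Then $\log|S_0|=O(s\log(n/\delta))$ and $|F|\le3e$ on $S_0$. Rounding $x^*$ down gives $x^\circ\in S_0$ with

$$F(x^\circ)\ge0,\qquad (x^\circ)^TF(x^\circ)\le2\delta.$$

We first derive a cut. For $u\ge0$, the products $\pi_j=(u-x^\circ)_j(F(u)-F(x^\circ))_j$ satisfy

$$\sum_j\pi_j^+\le u^T|F(u)|+(x^\circ)^TF(u)^-+2\delta.$$

By (1.2), $\sum_j\pi_j\ge-(K-1)\sum_j\pi_j^+$. Expanding the left side shows that $x=x^\circ$ satisfies

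$$u^TF(x)+x^TF(u)^+\le K\big(u^T|F(u)|+x^TF(u)^-+2\delta\big). \tag{3.1}$$

The single query $u$ lets us test (3.1) for all $x$.

Let $\lambda=1+\eta$ and $L=\lceil\log_\lambda(|S_0|/\delta)\rceil$. For $t=0,\dots,L-1$, apply Lemma 2.1 to $S_t$ with $\beta=1/(10L)$ to obtain $A$. Let $S_{t+1}$ consist of the points of $A$ that satisfy (3.1) for $u=y(A)/|A|$. This takes the stated number of queries. With probability at least $9/10$ all calls succeed, and we assume that they do.

Write $y_t,g_t,\rho_t,\nu_t$ for the sums over $S_t$, and put $n_t=|S_t|\ge1$ and $\Phi_t=y_t^T\rho_t$. Summing (3.1) over $S_{t+1}$ and multiplying by $|A|$ gives

$$y(A)^Tg_{t+1}+y_{t+1}^Tg(A)^+\le K\big(\Phi_t+\eta\Phi_t+2\delta n_t^2\big).$$

Here we used $|g(A)|\le\rho_t$ and $g(A)^-\le\nu(A)\le\eta\rho_t$. Both $g_{t+1}$ and $g(A)^+$ are at least $\rho_{t+1}-2\eta\rho_t$, so the left side is at least $2\Phi_{t+1}-4\eta\Phi_t$. Since $K=2-12\eta$, we obtain

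$$\Phi_{t+1}\le(1-3\eta)\Phi_t+2\delta n_t^2. \tag{3.2}$$

This contraction is the reason for requiring $K<2$.

Choose $\tau\le L$ to maximize $\lambda^\tau n_\tau$, so that $\lambda^\tau n_\tau\ge n_0/\delta$. Return the following convex combination of points of $S_0$:

$$z=\sum_{t\le\tau}2^ty_t\Big/\sum_{t\le\tau}2^tn_t.$$

From $\nu_{t+1}\le\rho_t/4$ we get

$$\sum_{t\le\tau}2^tg_t=\sum_{t\le\tau}2^t(\rho_t-2\nu_t)\ge-2\nu_0\ge-6n_0e.$$

Hence $F(z)\ge-6\delta e$ and $Mz+q\ge-\varepsilon e$.

Finally, put $\phi_t=\Phi_t/(\lambda^{\tau-t}n_\tau)^2$. Then $\phi_0\le3\delta^2$. By (3.2) and the choice of $\tau$, we have $\phi_{t+1}\le(1-\eta)\phi_t+3\delta$. Thus $\phi_t\le3\delta/\eta$. As $y_t^T\rho_{t'}\le\Phi_{\min(t,t')}$,

$$z^T(Mz+q)\le z^TF(z)\le4\sum_{t\le\tau}(\lambda^2/2)^{\tau-t}\phi_t\le30\delta/\eta=\varepsilon.\qquad\square$$

## 4 Random matrices of low rank

Let $T$ be a large integer, $h=8T^2$ and $r=2T(h-1)$. Let $\Lambda$ be the diagonal matrix of order $r$ in which each of $1/h,\dots,(h-1)/h$ occurs $2T$ times. For $N\ge T^{C_0}$, a *mask of order $N$* is the random matrix

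$$\Omega=Z\Lambda Z^*,$$

where $Z$ is $N\times r$ with independent standard complex Gaussian entries.

We write $a\lesssim b$ if $a\le T^Cb$ for an absolute constant $C$ independent of $C_0$. The integer $C_0\ge100$ is chosen afterwards, large enough. "With high probability" means with probability $1-o(1)$ as $T\to\infty$, uniformly over $N$ and over algorithms.

Fix a deterministic algorithm that makes $T$ adaptive products with a Hermitian matrix. By linearity, we may assume that its queries are orthonormal. Let $V$ be the $N\times T$ matrix of queries.

The matrix $\Xi=Z^*Z-NI$ has $\mathbb E\|\Xi\|_F^2=r^2N$. So with high probability

$$\|\Xi\|\lesssim\sqrt N,\qquad\|Z\|_F\lesssim\sqrt N. \tag{4.1}$$

Although a mask has a large kernel, the algorithm cannot get close to it.

**Lemma 4.1** *When the algorithm is run on $\Omega$, with high probability $\|(V^*\Omega V)^{-1}\|\lesssim1$.*

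*Proof* Condition on the eigenvalues and write $\Omega=NU\Theta U^*$, with $U$ Haar unitary and $\Theta$ diagonal. By (4.1) and Weyl's inequality, the nonzero entries of $\Theta$ are within $\delta\lesssim N^{-1/2}$ of those of $\Lambda$.

Following the idea of [5], expose $U^*$ only on the span of the previous queries and answers. It maps the new direction in the next query to a uniform direction orthogonal to the exposed image. We generate this direction by projecting a fresh Gaussian vector $g_t$. By induction, every $v$ in the range of $V$ satisfies

$$U^*v=\sum_{t\le T}p_t(\Theta)g_t$$

for polynomials $p_t$ of degree at most $T$.

Let $G=(g_1,\dots,g_T)$, and let $G_j$ consist of the $2T$ rows belonging to the value $j/h$. We have $\mathbb E\,\mathrm{tr}(G_j^*G_j)^{-1}=1$. Thus, with high probability, $\|G\|_F^2\lesssim N$, and $\sigma_{\min}(G_j)\ge1/h$ and $\|G_j\|_F\lesssim1$ for all $j$.

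Scale $v\ne0$ so that $P=(p_1,\dots,p_T)$ has $\max_{[0,1]}\|P\|=1$. Then $\|v\|^2\lesssim N$. Markov's inequality for polynomials gives $\|P'\|\le2T^2$ on $[0,1]$, so $\|P(j/h)\|\ge3/4$ for some $1\le j<h$. The corresponding part of $U^*v$ has norm at least

$$3/(4h)-2T^2\delta\|G_j\|_F\ge1/(2h).$$

Hence $v^*\Omega v\ge N/(2h)^3$. □

For a fixed Hermitian $E$, let $d(E)$ be the total variation distance between the answers that the algorithm receives on $\Omega$ and on $\Omega+E$.

**Theorem 4.1** *The following estimates hold uniformly.*

(i) *If $\|E\|\le1/N$, then $d(E)=o(1)$.*

(ii) *If $\alpha$ is real and $|\alpha|\le N^{1/10}$, then $N^{-1}\sum_id(\alpha e_ie_i^T)=o(1)$.*

*Proof* In (ii), choose $i$ uniformly. We first observe that in the run on $\Omega$, with high probability,

$$\zeta:=\sqrt N\,\|V^*EV\|+\|EV\|+\|Z^*EV\|\lesssim N^{-1/5}. \tag{4.2}$$

In (i) this follows from (4.1). In (ii) it holds because $\|V^*e_i\|\le N^{-2/5}$ and $\|Z^*e_i\|\lesssim1$ for all but a fraction $o(1)$ of the indices.

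Next we compute the density of the answers. For fixed $V$, choose unitary coordinates in which $V$ consists of the first $T$ coordinate vectors. Split $Z$ into its first $T$ rows $Z_1$ and the rest $Z_2$. The answers are

$$\Sigma=Z_1\Lambda Z_1^*,\qquad Y=Z_2\Lambda Z_1^*.$$

Write $Z_1\Lambda^{1/2}=\Sigma^{1/2}Q$, where $Q$ has orthonormal rows. Given $Z_1$, the rows of $Y$ are independent Gaussians with covariance $\Gamma=Z_1\Lambda^2Z_1^*$. With the invariant measure on $Q$, the density of $(\Sigma,Y,Q)$ is therefore proportional to

$$f(Z_1,Y)=(\det\Sigma)^{r-T}(\det\Gamma)^{T-N}\exp\big(-\|Z_1\|_F^2-\|\Gamma^{-1/2}Y^*\|_F^2\big).$$

Each query is a function of the earlier answers. Conditioning on one answer at a time shows that the same formula holds in the adaptive run, with $V$ determined by the answers.

On $\Omega+E$, the density of the same answers is obtained by replacing $(\Sigma,Y)$ with $(\Sigma-H_1,Y-H_2)$, where $H_1$ and $H_2$ are the two blocks of $EV$. Put $A=(I-H_1\Sigma^{-1})^{1/2}$, so that $A\Sigma A^*=\Sigma-H_1$. By invariance, this density is the integral of $f(AZ_1,Y-H_2)$ over $Q$. It suffices to prove that, under (4.1), (4.2) and the bound of Lemma 4.1,

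$$|\log f(AZ_1,Y-H_2)-\log f(Z_1,Y)|\lesssim\zeta. \tag{4.3}$$

We have $\|\Gamma^{-1}\|\lesssim1$, $\|\Sigma^{-1}Z_1\|\lesssim1$ and $\|\Lambda Z_1^*\Gamma^{-1}\|\lesssim1$. Put $B=A^{-1}-I$. Its power series gives

$$\|B\|+\|B\Sigma\|+\|BZ_1\|\lesssim\|H_1\|\le\zeta/\sqrt N,$$

and the same holds for $A-I$. In particular, $\|BY^*\|\lesssim\zeta$.

In the rest of the proof we discard terms $\lesssim\zeta$. These include the changes in $(r-T)\log\det\Sigma$ and $\|Z_1\|_F^2$. The change in $(T-N)\log\det\Gamma$ is $2N\,\mathrm{Re}\,\mathrm{tr}B$. The last term of $\log f$ becomes $-\|\Gamma^{-1/2}(I+B)(Y-H_2)^*\|_F^2$, so it changes by

$$-2\,\mathrm{Re}\,\mathrm{tr}(BY^*Y\Gamma^{-1})+2\,\mathrm{Re}\,\mathrm{tr}\big((I+B)H_2^*Y\Gamma^{-1}\big).$$

The second trace can be discarded, because

$$H_2^*Y\Gamma^{-1}=(V^*EZ-H_1Z_1)\,\Lambda Z_1^*\Gamma^{-1}.$$

For the first, $Z_2^*Z_2=NI+\Xi-Z_1^*Z_1$ gives

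$$BY^*Y\Gamma^{-1}=NB+(BZ_1\Lambda\Xi-B\Sigma Z_1)\,\Lambda Z_1^*\Gamma^{-1}.$$

The last summand is $\lesssim\zeta$, and the two terms in $N\,\mathrm{tr}B$ cancel. This proves (4.3). Its right side is $o(1)$ when $C_0$ is large. □

For a Hermitian matrix, write $\hat\Omega=\mathrm{Re}\,\Omega+\mathrm{Im}\,\Omega$. For real $v$, the product $\Omega v$ determines $\hat\Omega v$ and $\hat\Omega^Tv$, and $v^T\hat\Omega v=v^T\Omega v$. Every real square matrix $H$ equals $\hat E$ for a Hermitian $E$ with $\|E\|\le2\|H\|$. So Theorem 4.1 applies to our real, two-sided queries.

## 5 Matrix $M$ with handicap above 1/4

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. For each $\kappa>1/4$ there is $C_\kappa$ such that, for all large $n$, every randomized algorithm making at most $n^c$ queries fails with probability at least $9/10$ to find an $n^{-C_\kappa}$-solution of some $s$-normalized problem of order $n$. In this problem $M$ is a P-matrix of handicap at most $\kappa$, and $s\le C_\kappa\log n$. If $\kappa>1$, one can take $s=9$.*

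We shall place the solution in an unknown block $i$ among $m=T^{C_0}$ blocks of size $k$. We first build a matrix that becomes positive definite when its rows are multiplied by weights $1$ and $K$. The weights depend on $i$, but the row and column sums of the blocks are almost independent of $i$. We then use masks to conceal the remaining dependence without raising the handicap above $\kappa$.

In this section, constants may depend on $\kappa$, and $T$ is large.

**Lemma 5.1** *Let either $\theta=1/4$ and $k=4$, or let $\theta\in(0,1)$ be fixed and $k=O(\log m)$ be suitably chosen. There are vectors $a_t,v_{tu}\in R^k$, $1\le t,u\le m$, supported on $\{3,\dots,k\}$, with*

$$a_t\ge0,\quad e^Ta_t=1,\quad v_{tu}=-v_{ut},\quad e^Tv_{tu}=0,\quad a_t+v_{tu}\ge0.$$

*There are also sets $S_{ti}\subseteq\{3,\dots,k\}$ and a constant $c_1$ such that for all $i$ and all $y\in R^m$,*

$$\sum_{t\ne i}\sum_uy_ty_u\,v_{tu}(S_{ti})\le c_1(e^Ty)^2-\theta y_i^2. \tag{5.1}$$

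*Proof* Put $\sigma=e^Ty$. In the first case, take $a_t=(e_3+e_4)/2$ and $v_{tu}=\mathrm{sign}(u-t)(e_3-e_4)/2$. Let $S_{ti}=\{3\}$ for $t<i$ and $S_{ti}=\{4\}$ for $t>i$. The left side of (5.1) equals

$$\tfrac12y_i(\sigma-y_i)+\Big(\sum_{t<i}y_t\Big)\Big(\sum_{t>i}y_t\Big)\le\tfrac14(\sigma^2-y_i^2).$$

In the second case, put $\eta=(1-\theta)/2$. Choose sets $S_1,\dots,S_m$ of equal size with

$$o_{tu}:=|S_t\cap S_u|/|S_t|\le\eta\qquad(t\ne u).$$

By Hoeffding's inequality, the sets of position–letter pairs of $m$ random words of length $O(\eta^{-2}\log m)$ over $\lceil2/\eta\rceil$ letters will do. Let $a_t$ be uniform on $S_t$, let $S_{ti}=S_i$, and put

$$v_{tu}=\frac{1-\eta}{1-o_{tu}}(a_u-a_t)\quad(t\ne u),\qquad v_{tt}=0.$$

The terms of (5.1) with $u\ne i$ cancel by antisymmetry, and $v_{ti}(S_i)=1-\eta$. What remains is

$$(1-\eta)y_i(\sigma-y_i)\le\sigma^2/(4\eta)-\theta y_i^2.\qquad\square$$

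Since $K>2$, we can choose $\theta$ with $(K-1)\theta>1$. If $\kappa>1$, we take $\theta=1/4$ and $k=4$. Fix $\lambda=\max\{3,(K-1)c_1\}$, and fix $0<\mu\le1/K$ with

$$c_0:=(K-1)\theta-1-K\mu>0.$$

Put $p=mk$, and split vectors in $R^p$ into $m$ blocks. Let $X\in R^{p\times m}$ have the indicator of block $t$ as its column $t$. Put $\Pi=I-XX^T/k$ and $b_t=a_t+(\mu/k)e$.

Define $C,R\in R^{p\times m}$ by giving block $t$ of column $u$:

$$C_{tu}=\lambda e_1+v_{tu}-\delta_{tu}b_t,\qquad R_{tu}=\lambda e_1-Kv_{tu}-\delta_{tu}b_t.$$

Here $\delta_{tu}$ is the Kronecker symbol. Note that $X^TC=X^TR=A:=\lambda ee^T-(1+\mu)I$. None of these objects depends on $i$.

Now fix $i$ and define a diagonal matrix $D$ with blocks $D_t$. For $t\ne i$, the diagonal of $D_t$ is $1$ on $\{1\}\cup S_{ti}$ and $K$ elsewhere. For $t=i$, it is $K$ in position 2 and $1$ elsewhere.

Let $X_1\in R^{p\times m}$ have the first coordinate vector of block $t$ as its column $t$, so that $DX_1=X_1$. Put $\Delta=r^2k(K+1)^2$.

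**Lemma 5.2** *There is a matrix $B^\circ$, depending on $i$, with $B^\circ X=C$, $X^TB^\circ=R^T$ and $\|B^\circ\|=O(p)$, such that $B=B^\circ+\Delta X_1(I-e_ie_i^T)X_1^T$ satisfies*

$$z^TDBz\ge\|z\|^2/p\quad\text{for all }z, \tag{5.2}$$

$$z^TBz\ge\|z\|^2/p\quad\text{for all }8r\text{-sparse }z. \tag{5.3}$$

*Proof* Put $Y=D^{-1}X$. Define $P,Q\in R^{p\times m}$ by

$$(P^Tz)_t=\frac{Kz_{t2}-z_{t1}}{K-1},\qquad(Q^Tz)_t=\frac{K(z_{t1}-z_{t2})}{K-1}.$$

Then $P^TX=Q^TY=I$ and $P^TY=Q^TX=0$. Set

$$S=DCP^T+QR^T-QAP^T,$$

$$G=S-S^T+P(C^TDX)P^T+Q(Y^TR)Q^T.$$

Multiplication gives $GX=DC$ and $Y^TG=R^T$. Hence $B_1=D^{-1}G$ satisfies $B_1X=C$ and $X^TB_1=R^T$. Its entries are $O(1)$. With $\xi=P^Tz$ and $\zeta=Q^Tz$,

$$z^TDB_1z=\xi^T(X^TDC)\xi+\zeta^T(Y^TR)\zeta. \tag{5.4}$$

For $t\ne i$, both $e^TD_tv_{tu}$ and $-Ke^TD_t^{-1}v_{tu}$ equal $-(K-1)v_{tu}(S_{ti})$. For $t=i$, both vanish. Moreover, $e^TD_t^{\pm1}b_t$ is at most $2K$, and at most $1+K\mu$ if $t=i$. By (5.1), each quadratic form on the right of (5.4), evaluated at $y$, is at least

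$$c_0y_i^2-2K\sum_{t\ne i}y_t^2. \tag{5.5}$$

To obtain $B^\circ$, add $r^2\sum_l(e_l-e_1)(e_l-e_1)^T$ to each diagonal block of $B_1$. The sum is over $l\ge2$ in blocks $t\ne i$, and over $l\ge3$ in block $i$. This preserves the two identities with $X$.

Write $z=\bar z+w$, where $\bar z$ equals $(z_{i1},z_{i2},z_{i1},\dots,z_{i1})$ on block $i$ and zero elsewhere. For $1\le d\le K$ we have

$$(dz_{tl}-z_{t1})(z_{tl}-z_{t1})\ge\tfrac12z_{tl}^2-\tfrac12(K+1)^2z_{t1}^2.$$

The choice of $\Delta$ therefore gives

$$z^TD(B-B_1)z\ge\tfrac12r^2\|w\|^2,\qquad z^T(B-B_1)z\ge\tfrac12r^2\|w\|^2. \tag{5.6}$$

Since $\|\bar z\|^2=O(k)(\xi_i^2+\zeta_i^2)$, relations (5.4)–(5.6) imply (5.2).

For (5.3), let $H$ be diagonal block $i$ of $B_1$, and put $a=\lambda-1-\mu\ge1$. We have $e^THe=a$ and $e^THe_2=e_2^THe=-\mu/k$. There is no mixed term in (5.4), so

$$(D_ie)^TH(D_i^{-1}e)=(X^TGY)_{ii}=-(Y^TGX)_{ii}=-a.$$

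Expanding this gives $H_{22}=2Ka/(K-1)^2-\mu/k$. By diagonal dominance in the basis $e,e_2$,

$$\bar z^TB_1\bar z\ge\big(z_{i1}^2+(z_{i2}-z_{i1})^2\big)/K\ge\|\bar z\|^2/(3Kk).$$

If $z$ is $8r$-sparse, then $w$ has $O(r)$ nonzero entries. The remaining terms of $z^TB_1z$ are then $O(\sqrt{kr}\,\|\bar z\|\|w\|+r\|w\|^2)$. As $k^2=o(r)$, (5.6) yields (5.3). □

Let $\Omega_1$ and $\Omega_2$ be independent masks of orders $m$ and $2p$. Put $\gamma=\mu/(16kr)$, and from now on let

$$B=B^\circ+X_1\big(\Delta(I-e_ie_i^T)+\gamma\hat\Omega_1\big)X_1^T.$$

Inequalities (5.2) and (5.3) still hold.

The second mask must be very large, and adding it directly to $B$ could destroy (5.2). We therefore make two copies of each variable. For $x=(x',x'',x_0)\in R^p\times R^p\times R$, put $z=(x'+x'')/2$ and $d=(x'-x'')/2$. Let $f=X_1e$, $b=(b_1,\dots,b_m)$ and $L=\mathrm{diag}(p^{-20}\Pi,I)$. Define

$$Mx=(\varphi+\psi,\ \varphi-\psi,\ 2f^Tz),\qquad q=(b,b,-2),$$

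where

$$\begin{pmatrix}\varphi\\ \psi\end{pmatrix}=\begin{pmatrix}Bz-x_0f\\ p^{24}d\end{pmatrix}+p^{44}L\hat\Omega_2L\begin{pmatrix}z\\ d\end{pmatrix}. \tag{5.7}$$

Let $Z$ be the Gaussian factor of $\Omega_2$. Let $Z'$ and $Z''$ be the upper and lower halves of the real matrix $(\mathrm{Re}\,Z,\mathrm{Im}\,Z)$. With high probability:

(a) all entries of $\gamma\hat\Omega_1$ are at most $\mu/(4k)$ in modulus, $\|B\|\le p^2$, and $\|Z'\|\le p$;

(b) every $8r$ rows of $Z''$ form a matrix with smallest singular value at least $p^{-3}$.

For (a), use (4.1) and the fact that, with high probability, all rows of the Gaussian factor of $\Omega_1$ have squared norm at most $2r$.

If (b) fails for given rows, then one of the $2r$ columns is within $\sqrt{2r}\,p^{-3}$ of the span of the others. This distance is the norm of a Gaussian vector of dimension $6r+1$. The probability is thus at most $2rp^{-12r}$, and there are at most $p^{8r}$ choices of rows.

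**Lemma 5.3** *Under (a) and (b), the products $\pi_j=x_j(Mx)_j$ satisfy, for every $x$,*

$$K\sum_j\pi_j^+-\sum_j\pi_j^-\ge\|z\|^2/p. \tag{5.8}$$

*Proof* By (5.7),

$$\sum_j\pi_j\ge2z^TBz+2p^{24}\|d\|^2. \tag{5.9}$$

This settles the case $z=0$. Suppose that $\|z\|=1$ and (5.8) fails. Then $-2p^2\le\sum_j\pi_j<1/p$ and $(K-1)\sum_j\pi_j^+\le3p^2$. It follows that

$$z^TBz<1/(2p),\qquad\|d\|\le2p^{-11},\qquad|\pi_j|\le5p^2.$$

Let $J=\{j:|z_j|\ge p^{-5}\}$. The part of $z$ outside $J$ has norm at most $p^{-9/2}$. If $|J|\le8r$, then (5.3) would give $z^TBz\ge(1-o(1))/p$. Hence $|J|>8r$.

For $j\in J$, both $|x'_j|$ and $|x''_j|$ are at least $p^{-5}/2$. The bound on the products gives $|\psi_j|\le10p^7$. For some $\omega\in R^{2r}$, we have

$$\varphi=Bz-x_0f+p^{-20}\Pi Z'\omega,\qquad\psi=p^{24}d+Z''\omega.$$

Thus $\|(Z''\omega)_J\|\le3p^{13}$, and (b) gives $\|\omega\|\le3p^{16}$. So $\varphi$ is within $3p^{-3}$ of $Bz-x_0f$.

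Give weight $D_{jj}$ to both copies of each $j\in J$, and weight $1$ to all other coordinates. The weights lie in $[1,K]$, so the left side of (5.8) is at least

$$\sum_j\pi_j+2\sum_{j\in J}(D_{jj}-1)(z_j\varphi_j+d_j\psi_j).$$

We have $(D-I)f=0$, $\sum_{j\in J}|d_j\psi_j|=O(p^{-7/2})$ and $\sum_{j\notin J}|z_j(Bz)_j|\le p^{-5/2}$. By (5.9) and (5.2), the last display is at least

$$2z^TDBz-O(p^{-5/2})>1/p.$$

This is a contradiction. □

*Proof of Theorem 5.1* We first show that, under (a) and (b), the problem has a sparse solution. Let

$$x^*=(Xe_i,\ Xe_i,\ \lambda+\gamma(\hat\Omega_1)_{ii}).$$

Here $\Pi z=d=0$, so the second mask has no effect. The vector $Mx^*+q$ vanishes on both copies of block $i$ and in its last entry. On both copies of block $t\ne i$, it equals

$$b_t+v_{ti}+\gamma\big((\hat\Omega_1)_{ti}-(\hat\Omega_1)_{ii}\big)e_1\ge\frac{\mu}{2k}e.$$

Thus $x^*$ is a strictly complementary solution whose support $\mathcal I$ has size $s=2k+1$.

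Next we pass to a P-matrix. For $x$ supported on $\mathcal I$, inequalities (5.3) and (5.9) give $x^TMx\ge2(\|z\|^2+\|d\|^2)/p$. The first row of block $i$ then bounds $x_0$. Since $\|M\|\le p^{O(1)}$, this shows that $\|M_{\mathcal I\mathcal I}^{-1}\|\le p^{O(1)}$.

Replace $M$ by $M+p^{-c_2}I$, with $c_2$ a large constant. The new matrix still satisfies (5.8). It is a P-matrix, because (1.2) gives every nonzero $x$ an index with $x_j\ne0$ and $\pi_j\ge0$. By the bound on the inverse and the slack above, the new problem has a solution $\bar x$ with support $\mathcal I$ and $\|\bar x-x^*\|\le1/p$.

For a large constant $c_3$, the data $(p^{-c_3-1}q,\ p^{-c_3}M)$ are $s$-normalized, with solution $\bar x/p$. We show that any accurate solution reveals $i$. Let $x/p$ be an $\varepsilon$-solution, and put $w=Mx+q$ and $\varepsilon'=p^{c_3+1}\varepsilon$. Then

$$(x-\bar x)_j(M(x-\bar x))_j\le x_j(w_j+\varepsilon')+\varepsilon'\bar x_j.$$

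The right sides are nonnegative and sum to at most $3p\varepsilon'$. By (5.8), the $z$-parts of $x$ and $\bar x$ are within $(3Kp^2\varepsilon')^{1/2}$ of each other. So $x$ determines $i$ when $\varepsilon\le p^{-c_3-4}$.

It remains to show that $T$ queries do not reveal $i$. Choose $i$ uniformly, fix the random bits of the algorithm, and do not condition on (a) and (b). One query to $M$ can be answered with one query to each mask. We make two changes in $M$.

First, replace $B^\circ$ by $B^\circ-\Pi B^\circ\Pi$. In (5.7), the deleted term is the same as a perturbation of $\hat\Omega_2$ by $\mathrm{diag}(p^{-4}B^\circ,0)$, which has norm $O(p^{-3})$. Apply Theorem 4.1(i), conditionally on $i$ and $\Omega_1$. The law of the answers changes by $o(1)$ in total variation.

Second, delete the term $-\Delta X_1e_ie_i^TX_1^T$. It is the same as a perturbation of $\Omega_1$ by $-(\Delta/\gamma)e_ie_i^T$, and $\Delta/\gamma=O(k^2r^3)\le m^{1/10}$. The matrix $B^\circ-\Pi B^\circ\Pi$ is determined by $C$ and $R$, so nothing else now depends on $i$. Apply Theorem 4.1(ii), conditionally on $\Omega_2$. The law of the answers again changes by $o(1)$, on average over $i$.

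The resulting matrix is independent of $i$, and so is $q$. Hence the algorithm identifies $i$ in the original problem with probability at most $1/m+o(1)$. Since (a) and (b) hold with high probability, averaging gives a valid instance on which the randomized algorithm succeeds with probability $o(1)$.

Finally, given $n$, take the largest $T$ with $2p+1\le n$. Pad $M$ with an identity block and $q$ with ones before normalizing; the argument is unchanged. Since $p=O(T^{C_0}\log T)$, we have $T\ge n^{1/(2C_0)}$ for large $n$. □

**Corollary 5.1** *Fix $\kappa\ge0$ with $\kappa\ne1/4$. The randomized query complexity of finding $\varepsilon$-solutions of $s$-normalized $P_*(\kappa)$ problems is bounded by a polynomial in $s$ and $\log(n/\varepsilon)$ if and only if $\kappa<1/4$.*

**Remark 5.1** The three matrix classes in the two-phase method of [4] all give convex solution sets, but they behave differently in the first phase. For positive semi-definite matrices, a sparse solution reduces the number of products needed for an $\varepsilon$-solution to nearly $s$. For column adequate and column sufficient matrices, $n^{\Omega(1)}$ products can be needed even when the unique solution has nine nonzero entries.
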